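# Generalized Semi-Infinite Programming: A Short Proof of the Transformation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Weber and Still describes the feasible set of a generalized semi-infinite problem (GSIP), within a compact set, by constraints with fixed index sets. It assumes $C^1$-data and uniformly bounded index sets. The new constraints are $C^1$ if the index sets satisfy the linear independence constraint qualification, and Lipschitz continuous if they satisfy the Mangasarian–Fromovitz condition. Both parts are derived here from one penalty inequality, whose proof needs only the mean value theorem and compactness. The argument also shows that the Mangasarian–Fromovitz condition suffices for the $C^1$-statement.

**Keywords:** Generalized semi-infinite programming, constraint qualifications, exact penalty

**Mathematics Subject Classification:** 90C34, 90C30, 90C31

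## 1 Introduction

We study the problem

$$\text{GSIP:}\quad \min f(x)\quad\text{s.t.}\quad x\in M=\{x\in\mathbb R^n\mid g(x,y)\ge0\ \text{ for all } y\in Y(x)\},$$

$$Y(x)=\{y\in\mathbb R^r\mid v_l(x,y)\ge 0,\ l\in L\}.$$

Throughout, $L$ is finite, $g,v_l\in C^1(\mathbb R^n\times\mathbb R^r,\mathbb R)$, and all sets $Y(x)$ lie in one compact set. We fix $R>0$ with

$$\|y\|\le R\qquad\text{for all } x\in\mathbb R^n,\ y\in Y(x),\tag{1}$$

and put $Z=[-R,R]^r$. Empty sets $Y(x)$ are allowed. A problem whose index sets are independent of $x$ is a standard semi-infinite problem (SIP).

We write $D_x, D_y$ for partial derivatives (row vectors), $S^r$ for the Euclidean unit sphere in $\mathbb R^r$, and $t_+=\max\{0,t\}$. The active indices at $y\in Y(x)$ form the set $L_0(x,y)=\{l\in L\mid v_l(x,y)=0\}$.

Our aim is a short proof of Theorem 3 of Still [8], which turns GSIP into SIP on a compact set $K$. We show that if the Mangasarian–Fromovitz condition holds on $Y(x)$ for all $x\in K$, and $c$ is large enough, then a point $x\in K$ is feasible exactly when

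$$g(x,z)^3+c^3\sum_{l\in L}\big(-v_l(x,z)\big)_+^3\ \ge\ 0\qquad\text{for all } z\in Z.\tag{2}$$

Section 2 motivates this formula by two examples. Section 3 discusses earlier work and gives the proof, which does not depend on the examples or on any cited result.

## 2 Examples

**Example 1** *(Why $g$ is cubed)* Take $g(x,y)=y-x$, $v_1=y$, $v_2=1-y$, so that $x=0$ is feasible. Adding a smooth penalty to $g$ itself cuts this point off: for every $c$,

$$g(0,z)+c\big((-z)_+^3+(z-1)_+^3\big)<0\qquad\text{for small } z<0 .$$

In (2) the two terms vanish to the same order, and $x=0$ remains feasible for $c\ge1$.

**Example 2** *(A re-entrant corner)* This is a bounded version of example (6) in [8]. Let

$$g(x,y)=y-x_2,\qquad Y(x)=\{y\mid y-x_1\ge0,\ y+x_1\ge0,\ 2-y\ge0\},\qquad K=[-1,1]^2 .$$

Then $M\cap K=\{x\in K\mid x_2\le|x_1|\}$. At $x_1=y=0$ the active gradients $D_yv_l$ are linearly dependent. Nevertheless, within $K$ the set $M$ is described by (2) with $c=1$:

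$$(z-x_2)^3+(x_1-z)_+^3+(-x_1-z)_+^3+(z-2)_+^3\ge0\qquad\text{for all } z\in[-2,2].$$

Indeed, the choice $z=|x_1|$ forces $x_2\le|x_1|$. Conversely, $x_2\le |x_1|$ gives $(x_2-z)^3\le(|x_1|-z)_+^3$ for all $z$.

## 3 Transformation of GSIP into SIP

So far the two parts of the theorem have had separate proofs. The $C^1$-part is due to Weber [9], who uses linear independence to straighten $Y(x)$ by local diffeomorphisms. For the Lipschitz part, Still [8] parameterizes the boundary of $Y(x)$ along rays. That proof applies the implicit function theorem, truncates the resulting functions, and uses two partitions of unity.

The work closest to ours removes the lower level constraints by exact penalization; see Levitin [3] and Royset, Polak and Der Kiureghian [6]. Polak and Royset [4] use augmented Lagrangians for generalized min-max problems. A numerical method for the case where a global transformation is given appears in [7].

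Lemma 1 below is an exact penalty statement of this known type (cf. Han and Mangasarian [2]). It could be derived from Robinson's error bound [5] and the Lipschitz penalty argument of Clarke [1, Proposition 2.4.3]. We prove it directly, by the classical device of moving along a Mangasarian–Fromovitz direction. The penalty is nonsmooth, so on its own it yields only the Lipschitz part. What we add is that only the sign of a constraint matters, so cubing its two terms separately yields the $C^1$-part as well. No coordinate changes, implicit functions or multipliers are then needed.

Let $K\subset\mathbb R^n$ be compact. We use the names of the assumptions in [8].

**A$_{\rm MFCQ}$:** *For every $x\in K$ and $y\in Y(x)$, some $\xi\in\mathbb R^r$ satisfies $D_yv_l(x,y)\xi>0$ for all $l\in L_0(x,y)$.*

**A$_{\rm LICQ}$:** *For every $x\in K$ and $y\in Y(x)$, the family $D_yv_l(x,y)$, $l\in L_0(x,y)$, is linearly independent.*

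A$_{\rm LICQ}$ implies A$_{\rm MFCQ}$, because it makes the system $D_yv_l(x,y)\xi=1$, $l\in L_0(x,y)$, solvable. Hence the following result contains [8, Theorem 3], which asserts part a under A$_{\rm LICQ}$ and part b under A$_{\rm MFCQ}$, each with an unspecified finite number of functions.

**Theorem 1** *Assume (1) and A$_{\rm MFCQ}$.*

a. *There are $C^1$-functions $G^1,G^2$ on $\mathbb R^n\times\mathbb R^r$ such that, for every $x\in\mathbb R^n$,*

$$x\in M\cap K\iff G^j(x,z)\ge0\quad\text{for all } z\in Z=[-R,R]^r,\ j=1,2 .$$

b. *There are Lipschitz continuous functions $g^1,g^2$ on $\mathbb R^n\times S^r\times[0,1]$ such that, for every $x\in\mathbb R^n$,*

$$x\in M\cap K\iff g^j(x,b,\tau)\ge0\quad\text{for all } b\in S^r,\ \tau\in[0,1],\ j=1,2 .$$

*For $G^1$ one can take the left-hand side of (2) with any sufficiently large $c$. In both parts the second constraint only expresses $x\in K$.*

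We measure the violation of $y\in Y(x)$ by

$$d(x,y)=\Big(\sum_{l\in L}\big(-v_l(x,y)\big)_+^3\Big)^{1/3}.$$

As a norm of a locally Lipschitz vector function, $d$ is locally Lipschitz. Moreover,

$$d\ge0,\qquad v_l+d\ge0\quad(l\in L),\qquad d(x,y)=0\iff y\in Y(x).\tag{3}$$

**Lemma 1** *Assume (1) and A$_{\rm MFCQ}$. Then there is $c_0\ge0$ such that, for all $c\ge c_0$ and all $x\in K$,*

$$x\in M\iff g(x,y)+c\,d(x,y)\ge0\quad\text{for all } y\in Z.\tag{4}$$

**Proof.** The implication "$\Leftarrow$" holds for any $c$, since $Y(x)\subset Z$ and $d(x,\cdot)$ vanishes on $Y(x)$.

For "$\Rightarrow$" it suffices to find, for each $(\bar x,\bar y)\in K\times Z$, a neighborhood $W$ and a constant $c\ge0$ with

$$g(x,y)+c\,d(x,y)\ge0\qquad\text{whenever }(x,y)\in W,\ x\in M.\tag{5}$$

Indeed, finitely many such neighborhoods cover $K\times Z$, and since $d\ge 0$ the largest of their constants serves as $c_0$.

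If $d(\bar x,\bar y)>0$, choose $c$ so that $g+cd$ is positive at $(\bar x,\bar y)$. Then (5) follows by continuity.

Otherwise $\bar y\in Y(\bar x)$. Write $L_0=L_0(\bar x,\bar y)$. Scale the vector $\xi$ from A$_{\rm MFCQ}$ so that $D_yv_l(\bar x,\bar y)\xi>1$ for $l\in L_0$, and take $c>|D_yg(\bar x,\bar y)\xi|$. On some open ball $B$ centered at $(\bar x,\bar y)$ we then have

$$v_l>0\quad(l\in L\setminus L_0),\qquad D_yv_l\,\xi>1\quad(l\in L_0),\qquad D_yg\,\xi<c .$$

Put

$$y'=y+d(x,y)\,\xi .\tag{6}$$

Since $d$ is continuous and $d(\bar x,\bar y)=0$, there is a neighborhood $W\subset B$ of $(\bar x,\bar y)$ such that $(x,y')\in B$ for all $(x,y)\in W$. The segment from $(x,y)$ to $(x,y')$ then lies in $B$, so the mean value theorem and (3) give

$$v_l(x,y')\ge v_l(x,y)+d(x,y)\ge0\quad(l\in L_0),\qquad g(x,y')\le g(x,y)+c\,d(x,y).$$

The remaining $v_l$ are positive on $B$. Hence $y'\in Y(x)$. If $x\in M$, then $g(x,y')\ge0$, and (5) follows. □

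**Proof of Theorem 1.** Fix $c\ge c_0$. We first describe $M$ within $K$.

a. For real $s,t$, the inequalities $s+t\ge0$ and $s^3+t^3\ge0$ are equivalent. So in (4) we may replace $g+cd$ by

$$G^1=g^3+c^3d^3=g^3+c^3\sum_{l\in L}(-v_l)_+^3 .$$

This function is $C^1$ because $t\mapsto t_+^3$ is.

b. Put

$$g^1(x,b,\tau)=\big(1-\operatorname{dist}(x,K)\big)_+\cdot(g+cd)(x,R\tau b).$$

This function is locally Lipschitz with compact support in $\mathbb R^n\times S^r\times[0,1]$, hence Lipschitz. For $x\in K$ its first factor is $1$. The points $R\tau b$ fill the closed ball of radius $R$, which lies in $Z$ and contains $Y(x)$. Thus $x\in M\cap K$ implies $g^1(x,\cdot,\cdot)\ge0$ by (4). Conversely, if $x\in K$ and $g^1(x,\cdot,\cdot)\ge0$, then $x\in M$ by (3).

It remains to express $x\in K$, for which we use a standard construction usually attributed to Whitney (cf. [10]). Write $\mathbb R^n\setminus K$ as a union of open balls with centers $a_i$ and radii $\rho_i\le1$, $i=1,2,\dots$, and let

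$$w(x)=\sum_{i\ge1}2^{-i}\big(\rho_i^2-\|x-a_i\|^2\big)_+^2 .$$

The $i$-th term is $C^1$, and both it and its gradient are bounded by $4\cdot2^{-i}$. Therefore $w$ is $C^1$ and Lipschitz. It vanishes on $K$ and is positive elsewhere. Taking $G^2=g^2=-w(x)$ completes both parts. □

The following remarks are not needed for the theorem.

**Remark 1** If $g$ and the $v_l$ are $C^2$, then so is $G^1$. The series $w$ serves only to admit an arbitrary compact set $K$. If $K$ is a ball or a box, its defining inequalities can be used instead.

**Remark 2** The functions built in [8] for part b arise by composing $g$ with local Lipschitz parameterizations of $Y(x)$ that do not depend on $g$. Formula (6) yields this form too. Given $\bar x\in K$ and $\bar y\in Y(\bar x)$, choose open balls $U$ around $\bar x$ and $V$ around $\bar y$, of radius $\kappa$, with $U\times\overline V\subset W$. Only the conditions on the $v_l$ are needed for this choice. Let $T(x,b,\tau)$ be the point $y'$ belonging to $y=\bar y+\kappa\tau b$. Since $y'=y$ on $Y(x)$,

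$$Y(x)\cap V\ \subset\ T(x,S^r\times[0,1])\ \subset\ Y(x)\qquad(x\in U).$$

Finitely many sets $U\times V$ cover the compact set $\{(x,y)\mid x\in K,\ y\in Y(x)\}$. The corresponding Lipschitz functions $\operatorname{dist}(x,\mathbb R^n\setminus U)\,g(x,T(x,b,\tau))$ can therefore replace $g^1$.

**Remark 3** Like [8, Theorem 3], Theorem 1 describes the feasible set and asserts no constraint qualification for the resulting SIP. In fact, the derivative of $G^1$ vanishes wherever $z\in Y(x)$ and $g(x,z)=0$.

Under A$_{\rm MFCQ}$ such degeneracy cannot be avoided in general. In Example 2, let $G(\cdot,z)$ be any $C^1$-function that is nonnegative on $M\cap K$ and zero at the origin. The set $M\cap K$ contains the segments from $0$ to $(1,1)$, $(-1,1)$ and $(0,-1)$. So $p=D_xG(0,z)$ satisfies $p_2\ge|p_1|$ and $p_2\le0$, that is, $p=0$.

Under A$_{\rm LICQ}$, Weber's construction [9] additionally supplies $C^1$-coordinates on the sets $Y(x)$, and it remains the appropriate tool for transferring optimality conditions. These coordinates are not part of the statement of the theorem, and the proof above does not produce them.
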